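# Significance Tests for Binary-Tree Models with Many Independent Predictors: Minimax Rates up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regression function computed by an unknown binary tree on $d\ge 8$ predictors. The functions at the nodes need only be continuous. The regression function has partial derivatives up to order $s$ whose supremum norms sum to at most one, and the predictors are independent up to a bounded density factor. For trees of depth $O(\log d)$, including the balanced ones, we determine the minimax squared estimation error and the smallest leave-one-out importance that a significance test can detect. Up to logarithmic factors in $n$ and $d$, both equal

$$\min\left\{\left(d^{1-1/s}/n\right)^{s/(s+1)},\ n^{-1/2}\right\}.$$

The upper bound $n^{-1/2}$ holds at every depth. It holds because each such function is within $\delta$, in $L^2$, of a ReLU network with $O(\delta^{-2}\log(1/\delta))$ parameters, whatever the dimension and depth. The rates are attained by exhaustive least squares over sparse networks with ReLU and square units.

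## 1 Introduction

How many candidate predictors can a nonlinear model examine before its significance tests lose their power? Empirical asset pricing works with hundreds of them, and neural networks are among its best forecasting tools (Gu et al., 2020). Horel and Giesecke (2020) proposed a significance test for shallow networks. Fallahgoul, Franstianto and Lin (2024), henceforth FFL, carried it over to deep networks. They assume that the regression function has a binary tree structure and that the supremum norms of its partial derivatives have a bounded sum.

The theory of FFL fixes the number of predictors and the depth, and it contains no power analysis. Their application, however, has up to 702 predictors and finds few of them significant. To interpret such a finding, one needs to know how small an effect any test could have detected. This paper asks: *what are the limits of estimation and significance testing in a binary-tree model when the number of predictors and the depth grow with the sample size?*

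### 1.1 Primary contributions

The contributions are three-fold. The upper bounds assume that the law of the predictors has a bounded density with respect to some product measure.

First, we prove an approximation bound that involves neither dimension nor depth. Under the gradient bound of FFL, a tree function with arbitrary continuous nodes is approximated to $L^2$ accuracy $\delta$ by a ReLU network of size $O(\delta^{-2}\log(1/\delta))$. Least squares therefore has squared error $n^{-1/2}$, up to logarithms. This is already the minimax rate for one Lipschitz function of two variables.

Second, we find the price of the dimension at every integer smoothness $s$. For trees of logarithmic depth the minimax rate is the one in the abstract. For $s>1$ it deteriorates polynomially until $d$ reaches $\sqrt n$. Beyond that point, extra predictors cost only logarithms and extra smoothness does not help.

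Third, we show that the same rate is the detection boundary for the significance of one predictor. In this model, testing is as hard as estimation. A leave-one-out test attains the boundary up to logarithms, and it controls the family-wise error over all groups of predictors.

The results have limits.

- When $s>1$ and $d<\sqrt n$, the upper bound contains a power of the depth, so it is not shown to be sharp for very deep trees.
- For the gradient measure used by FFL, we prove sharpness only for fixed $d$.
- Our networks use ReLU and square units instead of tanh, and we make no claim about computing the estimator.

### 1.2 Literature review

#### 1.2.1 Contribution to the neural networks

Poggio et al. (2017) approximate binary-tree functions with $O(d\,\delta^{-2/s})$ units when every node lies in the unit ball of $C^s$. Schmidt-Hieber (2020) and Kohler and Langer (2021) obtain minimax rates, up to logarithms, for compositions with smooth nodes and a fixed architecture.

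Bounds that track the depth $L$ typically grow exponentially in it. Bachmayr et al. (2021) use $O(L^3B^{3L}\delta^{-3/s})$ tensor coefficients for $B$-Lipschitz nodes, up to logarithms and a polynomial in $d$. Nagler and Langer (2026) need node accuracy $\delta/(L(C+1)^L)$. Barron (1993) and Golowich et al. (2018) give dimension-free or size-free bounds, but for units that apply a fixed activation to a linear form. Here the nodes are arbitrary continuous bivariate functions, and we give matching lower bounds in $d$.

Our proofs borrow several tools:

- the removal of weak variables by a variance inequality (compare Austin, 2016);
- dithering (Schuchman, 1964) and heavy paths (Sleator and Tarjan, 1983);
- the addition of squared projection errors along a tree (Grasedyck, 2010; Bachmayr et al., 2021);
- weighted least squares (Cohen and Migliorati, 2017), which Haberstich et al. (2023) apply to tree tensor networks.

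#### 1.2.2 Contribution to significance testing

The importance measure we use is that of Williamson et al. (2021), and comparing refitted models follows Lei et al. (2018). Lundborg et al. (2024) give a minimax significance test over Hölder classes of fixed dimension, where testing is easier than estimation. Fan et al. (2024) test smoothed network derivatives. High-dimensional minimax rates are known for additive models, both for estimation (Raskutti et al., 2012; Yuan and Zhou, 2016) and for detection (Kotekal and Gao, 2023). We obtain such rates for deep compositions. Our lower bound uses the second-moment method (Ingster and Suslina, 2003) in a form familiar from spiked tensors (Montanari et al., 2015).

Section 2 describes the model, Section 3 states the results and Section 4 concludes. The proofs are in the appendices.

## 2 The setting

### 2.1 Regression framework and structure of the target function

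We observe $n\ge16$ independent copies of $(X,Y)$, with $X\in[-1,1]^d$ and

$$Y=f_\star(X)+\varepsilon,\qquad E\big[e^{t\varepsilon}\mid X\big]\le e^{\sigma^2t^2/2}\quad\text{for all }t\in\mathbb R.$$

This covers Gaussian errors and bounded centered errors.

**Assumption 2.1.** The law $P$ of $X$ satisfies $P\le\bar p\,\mu$ for some product probability measure $\mu$ on $[-1,1]^d$.

Neither $P$ nor $\mu$ is known. Independent predictors with any marginals have $\bar p=1$.

Take a rooted binary tree whose leaves carry distinct coordinates. Not every coordinate has to appear. At a leaf put $h_j=x_j$, and at a node $v$ with children $1,2$ put $h_v=g_v(h_1,h_2)$. We call $f=g_0(h_{\rm root})$ a *tree function* if $g_0$ and all the $g_v$ are continuous. Constants also count as tree functions. The set of coordinates below $v$ is denoted by $V$.

For integers $s,L\ge1$, let $\mathcal T(s,d,L)$ be the set of tree functions $f\in C^s([-1,1]^d)$ of depth at most $L$ such that

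$$\sum_{|\beta|\le s}\|\partial^\beta f\|_\infty\le1. \tag{1}$$

The tree is unknown, and no bound is placed on its nodes. For $s=1$, condition (1) is the gradient bound of FFL. Other radii reduce to (1) by rescaling $Y$. Throughout, $C$ and $c$ are positive constants that depend only on $s$, $\sigma$ and $\bar p$.

### 2.2 The hypothesis test

For a group $J\subseteq\{1,\dots,d\}$, the null hypothesis is

$$H_{0,J}:\quad \partial_jf_\star\equiv0\ \text{ for all }j\in J.$$

We measure departures from it by the leave-one-out importance

$$\psi_J=E\big[(f_\star(X)-E[f_\star(X)\mid X_{-J}])^2\big],$$

and write $\psi_j$ when $J=\{j\}$. FFL use $\zeta_j=E[(\partial_jf_\star(X))^2]$. If $P$ has a positive Lebesgue density, then $\psi_j=0$, $\zeta_j=0$ and $H_{0,\{j\}}$ are equivalent.

### 2.3 Deep neural networks

A network is a directed acyclic graph. Each unit applies $z$, $z_+$ or $z^2$ to an affine function of inputs and earlier units, and the output is clipped to $[-1,1]$. Two square units compute a product.

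Let $\mathcal F(S,B)$ be the set of networks with at most $S$ edge weights and biases, each a ratio of two integers of absolute value at most $B$. Listing the edges, parameters and activations shows that, for $S,B\ge2$,

$$\log|\mathcal F(S,B)|\le CS\log(SBd). \tag{2}$$

## 3 Inferences for sparse networks

### 3.1 Approximation and consistency

**Theorem 3.1.1 (Approximation).** *Let $f\in\mathcal T(s,d,L)$, let $\mu$ be a product probability measure, and let $0<\delta\le1/2$. For each of the following sizes $S$ there is $\phi\in\mathcal F(S,\delta^{-C})$ with $\|\phi-f\|_{L^2(\mu)}\le\delta$:*

*(a) $S=C\delta^{-2}\log(1/\delta)$, in which case no square units are needed;*

*(b) $S=C\,(L+\log(1/\delta))^5\,\min\{d,2^L\}^{1-1/s}\,\delta^{-2/s}$.*

*In both cases $\phi$ reads only coordinates on which $f$ depends.*

Part (a) rests on two facts. After an arclength change of variables, every node is a signed sum of its inputs minus a monotone defect, and the defects of the whole tree have bounded total size. Independence then allows rounding errors to add in squares. The result covers, for example, a recurrent model with a scalar state unrolled over $d$ dates, with no contraction assumption on its transitions.

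Define

$$K_n=\min\{d,2^L,\sqrt n\},\qquad r_n=\left(\frac{K_n^{1-1/s}}{n}\right)^{s/(s+1)},\qquad \rho_n=\min\left\{\frac{\log n}{\sqrt n},\ (L+\log n)^5r_n\right\}.$$

Note that $r_n\le n^{-1/2}$, with equality if $s=1$ or $K_n=\sqrt n$. For a sufficiently large constant $C_0$, let

$$\mathcal F_n=\mathcal F(C_0n\rho_n,n^{C_0}),\qquad R_n(\phi)=\frac1n\sum_{i=1}^n(Y_i-\phi(X_i))^2,\qquad \hat f_n\in\arg\min_{\mathcal F_n}R_n.$$

Put $\xi_n=C_1\rho_n\log(nd)$, where $C_1$ is sufficiently large given $C_0$.

**Theorem 3.1.2 (Estimation rate).** *Under Assumption 2.1, for every $f_\star\in\mathcal T(s,d,L)$, with probability at least $1-2e^{-n\rho_n}$,*

$$\|\hat f_n-f_\star\|_{L^2(P)}^2\le6\xi_n.$$

### 3.2 Test statistics

Let $\mathcal F_{n,-J}$ be the networks in $\mathcal F_n$ that read no coordinate in $J$. We reject $H_{0,J}$ when

$$T_J:=\min_{\mathcal F_{n,-J}}R_n-\min_{\mathcal F_n}R_n>3\xi_n.$$

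**Theorem 3.2.1 (Size and power).** *Under Assumption 2.1, for every $f_\star\in\mathcal T(s,d,L)$, the following holds for all $J$ simultaneously with probability at least $1-2e^{-n\rho_n}$. No true hypothesis $H_{0,J}$ is rejected, and every $H_{0,J}$ with $\psi_J>12\xi_n$ is rejected.*

### 3.3 The detection boundary

**Theorem 3.3.1 (Lower bound).** *Let $d\ge8$ and $L\ge3$. Let $X$ be uniform and $\varepsilon$ standard normal, independent of $X$. For each $\gamma\in(0,1)$ there is $c_\gamma>0$, depending only on $s$ and $\gamma$, with the following property. Put*

$$\underline r_n=c_\gamma\,r_n\big/\log^{4s+1}(2K_n).$$

*Then every test $\varphi$ satisfies*

$$P_0(\varphi=1)+\sup_{f\in\mathcal T(s,d,L):\ \psi_1\ge\underline r_n}P_f(\varphi=0)\ge1-\gamma,$$

*where $P_0$ corresponds to $f=0$. Every estimator $\hat f$ satisfies*

$$\sup_{f\in\mathcal T(s,d,L)}P_f\big(\|\hat f-f\|_{L^2(P)}^2\ge\underline r_n/4\big)\ge(1-\gamma)/2.$$

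Thus $r_n$ is both the estimation rate and the detection boundary, up to powers of $\log(nd)$, in each of three cases:

- $L=O(\log(nd))$, for every $s$ and $d\ge 8$;
- $\min\{d,2^L\}\ge\sqrt n$, for every $s$ and however deep the tree;
- $s=1$, for every $d\ge8$ and $L\ge3$.

**Corollary 3.3.2 (The gradient measure).** *Let $s\ge2$, and let the density of $P$ with respect to the uniform law lie in $[1/\bar p,\bar p]$. On the event of Theorem 3.2.1, every predictor with $\zeta_j\ge C\xi_n^{1-1/s}$ is declared significant. For fixed $d\ge8$ and $L\ge3$, this threshold is $n^{-(s-1)/(s+1)}$ up to logarithms, and that rate is optimal.*

## 4 Conclusion

With independent predictors, a binary-tree model under a gradient bound can be estimated and tested at rate $n^{-1/2}$, up to logarithms, regardless of its size. For balanced trees, additional smoothness improves this rate only while $d$ is below $\sqrt n$.

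Two questions remain open here. One is whether the power of $L$ in Theorem 3.1.1(b) can be removed. The other is the sharp rate for strongly dependent predictors, such as firm characteristics driven by common factors.

## A Proof of Theorem 3.1.1

It suffices to reach error $C\delta$. In this appendix $X$ has law $\mu$, and $\|\cdot\|$ is the $L^2(\mu)$ norm.

### A.1 Removing weak predictors

Let $\ell_j=\|\partial_jf\|_\infty$, so that $\sum_j\ell_j\le1$, and let $J_0=\{j:\ell_j\ge\delta^2\}$. For an independent copy $X'$, the Efron–Stein inequality gives

$$E\big(f(X)-f(X_{J_0},X'_{-J_0})\big)^2=2E\operatorname{Var}(f(X)\mid X_{J_0})\le\sum_{j\notin J_0}4\ell_j^2\le4\delta^2.$$

Hence freezing the coordinates outside $J_0$ at suitable values changes $f$ by at most $2\delta$.

The frozen function has no larger derivatives. It is also a tree function: delete the frozen leaves, and absorb each node left with one child into its parent or into $g_0$. We may therefore assume that the tree has

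$$k\le\min\{d,2^L,\delta^{-2}\}$$

leaves, all in $J_0$. The case $k=0$ is trivial. The networks below read only these leaves.

### A.2 Proof of part (a)

#### A.2.1 Step I: a normal form

**Lemma A.1.** *The tree can be rewritten with node values $u_v(x_V)$, of range $[0,r_v]$, such that:*

1. *At a leaf, $u_j=\ell_j(1\pm x_j)$.*
2. *At an internal node, $u_v=G_v(u_1,u_2)$, where $G_v$ is 1-Lipschitz in each argument. Also $f=G_0(u_{\rm root})$, where $G_0$ is 1-Lipschitz.*
3. *The numbers $\eta_v=r_1+r_2-r_v$ are nonnegative and sum to at most 2. For every $z$, the map $u\mapsto u-G_v(u,z)$ is nondecreasing, with total increase at most $2\eta_v$.*

*Proof.* Let $I_v$ be the range of $h_v$, a compact interval. For $u\in I_v$, let $\Phi_v(u)$ be the function $f(x_V,\cdot)$ of the remaining coordinates, where $h_v(x_V)=u$. Then $\Phi_v$ is a continuous curve in the supremum norm. Write $\lambda_v(u,u')$ for its length between $u$ and $u'$.

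Fix $z\in I_2$, and let $w$ run from $u$ to $u'$ in $I_1$. Then $g_v(w,z)$ reaches every value between $g_v(u,z)$ and $g_v(u',z)$, and the first passages occur in order. Moreover, $\Phi_v(g_v(w,z))$ is a restriction of $\Phi_1(w)$. Therefore

$$\lambda_v\big(g_v(u,z),g_v(u',z)\big)\le\lambda_1(u,u'),$$

and the same holds in the second argument. At a leaf, $\lambda_j(u,u')\le\ell_j|u-u'|$. By induction, all lengths are finite.

Put $u_j=\ell_j(1+x_j)$ at leaves and $u_v=\lambda_v(\min I_v,h_v)$ at internal nodes. Length is continuous and additive, so statements 1 and 2 follow. They give $\eta_v\ge0$, and telescoping gives $\sum_v\eta_v=\sum_j2\ell_j-r_{\rm root}\le2$.

Suppose that $G_v$ takes the value $0$ at $a$ and the value $r_v$ at $b$. Working from the root downward, replace $u_i$ by $r_i-u_i$ where needed, so that $a\le b$ coordinatewise. Since $|b-a|_1\ge r_v$, the $\ell^1$ distances from $(0,0)$ to $a$ and from $b$ to $(r_1,r_2)$ sum to at most $\eta_v$. Thus

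$$G_v(r_1,r_2)-G_v(0,0)\ge r_v-\eta_v.$$

The function $u+z-G_v(u,z)$ is nondecreasing in both variables. By the last display, it increases by at most $2\eta_v$ between opposite corners. ∎

At each node, let child 2 be the one with fewer leaves, breaking ties arbitrarily. The path from the root to a leaf enters a second child at most $\log_2k$ times. Since $r_v\le\sum_{j\in V}2\ell_j\le2$, we obtain

$$\sum_v r_{2}(v)\le2\log_2k, \tag{3}$$

where $r_2(v)$ is the range length of the second child of $v$.

#### A.2.2 Step II: rounding errors add in squares

Let $Q=\lceil\delta^{-4}\rceil$. We construct approximations $\tilde u_v(x_V)\in[0,r_v]$ with values in the lattice $\mathbb Z/Q$, and put $D_v=\|\tilde u_v-u_v\|^2$.

*Leaves.* Let $\alpha_0=\delta/\sqrt k\ge\delta^2$. Divide $[-1,1]$ into $\lceil r_j/\alpha_0\rceil$ equal cells. Divide each cell into $Q$ equal open subintervals, and select one of least $\mu_j$-mass. Take $\tilde u_j$ to be a lattice-valued step function that jumps only inside the selected subintervals and satisfies $|\tilde u_j-u_j|\le3\alpha_0$.

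Then $\sum_jD_j\le9\delta^2$, and there are at most $3\delta^{-2}$ jumps in total. The probability that some coordinate lies in a selected subinterval is at most $k/Q\le\delta^2$.

*Internal nodes.* Let $\alpha=\alpha_v$ be $\delta\sqrt{\eta_v+1/k}$, rounded up to the lattice. Then $\sum_v\alpha_v^2\le12\delta^2$. If $U$ is uniform on $[0,1)$, then $\alpha\lfloor t/\alpha+U\rfloor$ has mean $t$ and variance at most $\alpha^2/4$. We can therefore fix $U$ so that the label $q=\lfloor\tilde u_2/\alpha+U\rfloor$ satisfies

$$E\operatorname{Var}(u_2\mid q)\le E(u_2-\alpha q)^2\le D_2+\alpha^2/4.$$

Define $\bar G(u,q)=E[G_v(u,u_2)\mid q]$, using $G_v(u,0)$ for labels of probability zero. This function is 1-Lipschitz in $u$. Write

$$\bar G(\tilde u_1,q)-u_v=\big[\bar G(\tilde u_1,q)-\bar G(u_1,q)\big]+\big[\bar G(u_1,q)-G_v(u_1,u_2)\big].$$

Condition on $(X_{V_1},q)$. The first bracket is then fixed, and its absolute value is at most $|\tilde u_1-u_1|$. Because $X_{V_1}$ and $X_{V_2}$ are independent, the second bracket has mean zero and variance at most $\operatorname{Var}(u_2\mid q)$. The mean square of the sum is thus at most $D_1+D_2+\alpha^2/4$.

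Now let $\tilde u_v$ be

$$\tilde u_1-\alpha\left\lfloor\frac{\tilde u_1-\bar G(\tilde u_1,q)}{\alpha}+U'\right\rfloor, \tag{4}$$

clipped to $[0,\lfloor Qr_v\rfloor/Q]$. For a suitable fixed $U'$, the rounding in (4) adds at most $\alpha^2/4$ to the mean squared error. Clipping adds at most $4/Q$. Hence

$$D_v\le D_1+D_2+\alpha_v^2/2+4/Q.$$

Summing over the tree gives $D_{\rm root}\le19\delta^2$.

#### A.2.3 Step III: the network

Consider a lattice-valued function on an interval of the lattice that changes value $m$ times. By linear interpolation, $2m$ ReLU units compute it exactly.

The label $q$ is such a function of $\tilde u_2$, and it has at most $r_2/\alpha+2$ values. For each label, Lemma A.1(3) shows that the floor in (4) is monotone in $\tilde u_1$, with at most $2\eta_v/\alpha+1$ changes. Since $\tilde u_1\in[0,2]$, this floor is a function of the single lattice variable $\tilde u_1+3q$. Its number of changes is at most

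$$\Big(\frac{r_2}\alpha+2\Big)\Big(\frac{2\eta_v}\alpha+2\Big)\le\frac{4r_2+4\eta_v}{\delta^2}+4,$$

where we used $\alpha^2\ge\delta^2\eta_v$ and $\alpha\ge\delta^2$. By (3) and Lemma A.1(3), the internal nodes need $C\delta^{-2}\log(1/\delta)$ parameters in total.

At the leaves, replace each jump by a linear ramp across its selected subinterval. This changes the computation only on an event of probability at most $\delta^2$. Finally, approximate $G_0$ within $C\delta$ by a lattice-valued step function with $C/\delta$ changes. After clipping, the error is at most $C\delta$. All parameters are ratios of integers bounded by $\delta^{-C}$. ∎

### A.3 Proof of part (b)

We may assume that $L\le k$. Put $\theta=1/L$.

#### A.3.1 Step I: one segment for each node

Let $\gamma_v:[0,1]\to[-1,1]^V$ parametrize the segment from a minimizer of $h_v$ to a maximizer. By the intermediate value theorem, for every $x_V$ there is $\tau\in[0,1]$ with $h_v(\gamma_v(\tau))=h_v(x_V)$. Consequently,

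$$f(x_V,y)=f(\gamma_v(\tau),y)\quad\text{for all }y. \tag{5}$$

Let $M_v$ be the sum of $\|\partial^\beta f\|_\infty$ over the $\beta$ of order $s$ that are supported in $V$. The $s$-th derivative of $t\mapsto f(\gamma_v(t),y)$ is at most $2^ss!\,M_v$ in absolute value. Nodes at the same depth have disjoint sets $V$, so $\sum_vM_v\le2L$.

Let $N_v\ge1$ be integers of size at most $\delta^{-C}$, chosen in Step IV. Use continuous piecewise Lagrange interpolation of degree $s$ on $N_v$ equal cells, with equally spaced nodes $t_i$ and cardinal functions $b_i$. Then

$$\Big|f(\gamma_v(t),y)-\sum_ib_i(t)f(\gamma_v(t_i),y)\Big|\le CM_vN_v^{-s}. \tag{6}$$

The $b_i$ are bounded by $C$, and at most $s+1$ of them are nonzero at any point.

#### A.3.2 Step II: a sampling operator

**Lemma A.2.** *Let $e=(e_1,\dots,e_r)$ be bounded and orthonormal in $L^2(\nu)$, where $\nu$ is a probability measure. Let $\Pi$ project onto their span, and put $m=\lceil16r(\log(2r)+1/\theta)\rceil$. There are random points $z_a$ and random vectors $c_a$, with $|c_a|\le1$ for $a\le m$, such that the operator $\mathcal IF=\sum_aF(z_a)\,c_a^\top e$ fixes the span and satisfies, for every bounded measurable $F$,*

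$$\|\mathcal IF\|^2\le\frac4m\sum_aF(z_a)^2,\qquad E\|(\mathcal I-\Pi)F\|^2\le\theta\|F-\Pi F\|^2.$$

*Proof.* Let $p=(1+|e|^2/r)/2$, and draw the $z_a$ independently from $p\,d\nu$. The matrix

$$\Gamma=\frac1m\sum_a\frac{e(z_a)e(z_a)^\top}{p(z_a)}$$

has identity mean, and its summands have norm at most $2r/m$. By the matrix Chernoff bound, $\lambda_{\min}(\Gamma)\ge1/2$ with probability at least $1/2$. Condition on this event, and put $c_a=\Gamma^{-1}e(z_a)/(mp(z_a))$. Since $p\ge|e|/\sqrt r$, we have $|c_a|\le2\sqrt r/m\le1$.

The function $\mathcal IF=\kappa^\top e$ is a weighted least squares fit. Hence $\mathcal I$ fixes the span, and

$$\kappa^\top\Gamma\kappa\le\frac1m\sum_a\frac{F(z_a)^2}{p(z_a)}.$$

As $p\ge1/2$, this proves the first inequality.

For the second, we may assume that $\Pi F=0$. Before conditioning, the vector $m^{-1}\sum_ae(z_a)F(z_a)/p(z_a)$ is centered, and its mean square is at most $2r\|F\|^2/m$. Conditioning costs a factor 2, and applying $\Gamma^{-1}$ costs a factor 4. Finally, $16r/m\le\theta$. ∎

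#### A.3.3 Step III: induction along the tree

We construct network features $w_{v,i}(x_V)$ with $\|w_{v,i}\|\le C$, and we track

$$E_v=\Big\|f-\sum_iw_{v,i}(x_V)f(\gamma_v(t_i),x_{-V})\Big\|.$$

At a leaf take $w_{j,i}=b_i((1+x_j)/2)$. Each feature is a combination of $C$ truncated powers, so it is computed exactly with $C$ parameters. By (6), $E_j\le CM_jN_j^{-s}$.

Now let $v$ have children $l=1,2$. Append the constant 1 to the features of child $l$, obtaining a vector $w_l$ of length $n_l=sN_l+2$. Diagonalize $E[w_lw_l^\top]$, and keep the eigenvalues that are at least $\delta^6/n_l$. The corresponding orthonormal functions are linear in $w_l$, with coefficients bounded by $\delta^{-C}$. Let $\Pi_l$ project onto their span, acting in the variable $x_{V_l}$. Since $|f|\le1$, the discarded directions contribute at most $\delta^3$. Thus

$$\bar E_l:=\|f-\Pi_lf\|\le E_l+\delta^3.$$

Take independent operators $\mathcal I_1,\mathcal I_2$ from Lemma A.2, with $m_1$ and $m_2$ points. Put $Z_l=\mathcal I_l-\Pi_l$. Operators acting in different variables commute, and

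$$\mathcal I_1\mathcal I_2f-\Pi_1\Pi_2f=Z_1\Pi_2f+\Pi_1Z_2f+Z_1Z_2f.$$

By Lemma A.2 and Fubini's theorem, the expected squared norms of the three terms are at most $\theta\bar E_1^2$, $\theta\bar E_2^2$ and $\theta^2\bar E_1^2$. Their sum lies in the range of $\Pi_1\Pi_2$. It is therefore orthogonal to $f-\Pi_1\Pi_2f$, whose squared norm is at most $\bar E_1^2+\bar E_2^2$. Hence some realization satisfies

$$\|f-\mathcal I_1\mathcal I_2f\|^2\le(1+6\theta)(\bar E_1^2+\bar E_2^2). \tag{7}$$

For this realization, write

$$\mathcal I_1\mathcal I_2f=\sum_{a,a'}\Lambda_{1,a}(x_{V_1})\,\Lambda_{2,a'}(x_{V_2})\,f(z_{1,a},z_{2,a'},y).$$

Each $\Lambda_{l,a}$ is linear in $w_l$ and has norm at most one. Let $\tau_{aa'}$ be given by (5) for the point $(z_{1,a},z_{2,a'})$, and define

$$w_{v,i}=\sum_{a,a'}b_i(\tau_{aa'})\,\Lambda_{1,a}\Lambda_{2,a'}.$$

Applying the first inequality of Lemma A.2 in each variable gives, for any array $(A_{aa'})$,

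$$\Big\|\sum_{a,a'}A_{aa'}\Lambda_{1,a}\Lambda_{2,a'}\Big\|\le4\max_{a,a'}|A_{aa'}|.$$

Thus $\|w_{v,i}\|\le4\|b_i\|_\infty$. By (6), the same inequality shows that $E_v\le\|f-\mathcal I_1\mathcal I_2f\|+CM_vN_v^{-s}$.

Round the coefficients of the $\Lambda_{l,a}$, and the nonzero numbers $b_i(\tau_{aa'})$, to multiples of $1/Q$. The norm of a product of independent factors is the product of their norms. Each $w_{v,i}$ therefore changes in norm by at most $Cm_1m_2(n_1+n_2)/Q$. For $Q=\lceil\delta^{-C}\rceil$, these changes sum to at most $\delta^3$. We continue the induction with the rounded features, whose norms are at most $4\|b_i\|_\infty+1$.

Combining these bounds with (7) and $(x+y)^2\le(1+\theta)x^2+2y^2/\theta$ gives

$$E_v^2\le(1+\theta)(1+6\theta)(E_1^2+E_2^2)+CL\,(M_v^2N_v^{-2s}+\delta^6).$$

The depth is at most $1/\theta$, so

$$E_{\rm root}^2\le CL\sum_v\big(M_v^2N_v^{-2s}+\delta^6\big). \tag{8}$$

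At the root, the coefficients $f(\gamma_{\rm root}(t_i))$ are numbers. We round them as well and clip the output.

Node $v$ uses at most $C(m_1n_1+m_2n_2+m_1m_2+N_v)$ parameters, because each pair $(a,a')$ feeds at most $s+1$ features. The total size is thus at most

$$C(L+\log(1/\delta))^2\sum_vN_v^2. \tag{9}$$

#### A.3.4 Step IV: allocating the resolutions

There are fewer than $2k$ nodes, so Hölder's inequality gives

$$\sum_vM_v^{2/(s+1)}\le A:=(2L)^{2/(s+1)}(2k)^{(s-1)/(s+1)}.$$

Set $R=(LA/\delta^2)^{1/(2s)}$ and $N_v=1+\lfloor RM_v^{1/(s+1)}\rfloor$. Then

$$L\sum_vM_v^2N_v^{-2s}\le LR^{-2s}A=\delta^2.$$

Since $L\le k\le\delta^{-2}$, inequality (8) gives $E_{\rm root}\le C\delta$. Using $k\le\delta^{-2}$ once more,

$$\sum_vN_v^2\le2R^2A+4k\le CL^{3/s}k^{1-1/s}\delta^{-2/s}.$$

Substituting in (9) proves part (b). ∎

## B Proof of Theorems 3.1.2 and 3.2.1

If the first term attains the minimum defining $\rho_n$, apply Theorem 3.1.1(a) with $\delta^2=n^{-1/2}$. Otherwise $K_n=\min\{d,2^L\}$, and we apply part (b) with $\delta^2=r_n$, noting that $K_n^{1-1/s}r_n^{-1/s}=nr_n$.

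In both cases we obtain $\phi_0\in\mathcal F_n$ with $\|\phi_0-f_\star\|_P^2\le\bar p\rho_n$, where $\|\cdot\|_P$ is the $L^2(P)$ norm. This network reads only coordinates on which $f_\star$ depends. By (2), there is $H\le Cn\rho_n\log(nd)$ with $H\ge\max\{\log|\mathcal F_n|,n\rho_n\}$.

Fix $\phi\in\mathcal F_n$. Put $\Delta=\phi-f_\star$ and

$$W=(Y-\phi(X))^2-\varepsilon^2=\Delta(X)^2-2\varepsilon\Delta(X).$$

Take $t=1/(16+8\sigma^2)$. Conditioning on $X$ and using $|\Delta|\le2$ gives

$$Ee^{tW}\le Ee^{5t\Delta^2/4}\le e^{2t\|\Delta\|_P^2},\qquad Ee^{-tW}\le Ee^{-3t\Delta^2/4}\le e^{-t\|\Delta\|_P^2/2}.$$

Let $\tilde R(\phi)=R_n(\phi)-n^{-1}\sum_i\varepsilon_i^2$. By Markov's inequality and a union bound, with probability at least $1-2e^{-H}$, every $\phi\in\mathcal F_n$ satisfies

$$\tfrac12\|\phi-f_\star\|_P^2-\frac{2H}{tn}\le\tilde R(\phi)\le2\|\phi-f_\star\|_P^2+\frac{2H}{tn}.$$

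Choose $C_1$ so that $\xi_n\ge2H/(tn)+\bar p\rho_n$. On this event,

$$-\xi_n\le\tilde R(\hat f_n)\le\tilde R(\phi_0)\le2\xi_n,$$

and hence $\|\hat f_n-f_\star\|_P^2\le6\xi_n$.

If $H_{0,J}$ holds, then $\phi_0\in\mathcal F_{n,-J}$, so $T_J\le3\xi_n$. For any $J$, each $\phi\in\mathcal F_{n,-J}$ satisfies $\|\phi-f_\star\|_P^2\ge\psi_J$. Therefore $T_J\ge\psi_J/2-3\xi_n$, which exceeds $3\xi_n$ when $\psi_J>12\xi_n$. ∎

## C Proof of Theorem 3.3.1

### C.1 The alternatives

For a power of two $m$, let $p=p(m)$ be the least power of two that is at least $2+\log_4m$. Take the largest such $m$ with $4pm\le\max\{K_n,8\}$. Then

$$cK_n/\log(2K_n)\le m\le\sqrt n,\qquad p\le C\log(2K_n).$$

Put $N=\lceil2(n/m^2)^{1/(2s+2)}\rceil$ and $D=N^2\ge4$.

Choose a smooth function $\chi$, supported in the open unit square, such that

$$|\chi|\le1,\qquad\int\chi=0,\qquad\kappa:=\int\chi^2\ge1-1/p,$$

and whose derivatives of order $i\le s$ are bounded by $Cp^i$. Smoothing the function that equals $1$ and $-1$ on the two halves of the square gives such a $\chi$.

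Divide $[-1,1]^2$ into $D$ equal squares. A *factor* is a function that equals a rescaled copy of $\pm\chi$ on each square, with independent uniform signs. Take $mp$ independent factors $A_{b,i}$ on disjoint pairs of coordinates other than $x_1$, and set

$$f_\omega=a\,x_1\sum_{b=1}^m\prod_{i=1}^pA_{b,i},\qquad a=\frac{c_0}{m(p^2N)^s}.$$

Here $\omega$ collects all the signs. This is a tree function of depth $\log_2(4pm)\le L$, and it uses $2pm+1\le d$ coordinates.

Each summand has at most $(2p+2)^s$ nonzero derivatives of order at most $s$, each bounded by $Ca(pN)^s$. Hence (1) holds when $c_0$ is small. Since $E[f_\omega\mid X_{-1}]=0$ and $\kappa^p\ge1/4$,

$$\psi_1=\|f_\omega\|^2=\tfrac13a^2m\kappa^p\ge c\,c_0^2\,p^{-4s}\Big(\frac{m^{1-1/s}}n\Big)^{s/(s+1)}\ge\frac{c\,c_0^2\,r_n}{\log^{4s+1}(2K_n)}.$$

The choice of $N$ and the bound $m\le\sqrt n$ also give

$$na^2\le c_0^2D,\qquad n(a^2m)^2\le c_0^4. \tag{10}$$

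### C.2 The second moment

Let $\mathcal L$ be the likelihood ratio of the mixture over $\omega$ with respect to $P_0$. For independent $\omega,\omega'$,

$$E_0\mathcal L^2=E_{\omega,\omega'}\big(E_Xe^{f_\omega(X)f_{\omega'}(X)}\big)^n.$$

The $m$ products in $f_\omega$ are independent, centered and bounded by one under the law of $X$. Hence $E_Xf_\omega^4\le3a^4m^2$. Using $e^z\le1+z+z^2$ for $|z|\le1$, the Cauchy–Schwarz inequality and (10), we get

$$E_0\mathcal L^2\le e^{3c_0^4}\,E_{\omega,\omega'}e^{n\langle f_\omega,f_{\omega'}\rangle}=e^{3c_0^4}\Big(E\exp\Big(\vartheta\prod_{i=1}^pO_i\Big)\Big)^m.$$

Here $\vartheta=na^2\kappa^p/3\le c_0^2D$, and the $O_i$ are independent averages of $D$ uniform signs.

Integrate out $O_1$ with the bound $Ee^{tO_1}\le e^{t^2/(2D)}$. Then use $e^z\le1+ze^z$, $|O_i|\le1$ and $EO_i^2=1/D$. For $c_0\le1/2$,

$$E\exp\Big(\vartheta\prod_iO_i\Big)\le E\exp\Big(\frac{c_0^4D}2\prod_{i\ge2}O_i^2\Big)\le1+\frac{c_0^4}{2D^{p-2}}\,E\big[DO_2^2\,e^{c_0^4DO_2^2/2}\big]\le1+\frac{Cc_0^4}m.$$

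The last step holds because $\sqrt D\,O_2$ is 1-sub-Gaussian and $D^{p-2}\ge4^{p-2}\ge m$.

Therefore $E_0\mathcal L^2\le e^{Cc_0^4}$. For small $c_0$, the total variation distance between the mixture and $P_0$ is at most $\gamma$. This proves the testing bound.

For estimation, apply the testing argument to the rule that rejects when $\|\hat f\|^2\ge\underline r_n/4$. Since $\|f_\omega\|^2\ge\underline r_n$, this rule errs only if $\|\hat f-f\|^2\ge\underline r_n/4$. ∎

## D Proof of Corollary 3.3.2

Let $\mu$ be the uniform law. For fixed $x_{-j}$, apply the interpolation inequality below to $f_\star-E_\mu[f_\star\mid x_{-j}]$ as a function of $x_j$. Its $H^s$ norm is at most $C$ by (1). Integrating over $x_{-j}$ and using Jensen's inequality gives $\zeta_j\le C\psi_j^{1-1/s}$ under $\mu$. The density bounds transfer this inequality to $P$, and Theorem 3.2.1 gives the first claim.

For optimality, use Appendix C with $m=1$ and $p=2$. If $x_j$ is an argument of one of the factors, then

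$$\zeta_j\ge ca^2N^2\ge c\,c_0^2\,n^{-(s-1)/(s+1)}.$$

These alternatives cannot be distinguished from $f=0$. Relabeling the coordinates covers every $j$. ∎

## Additional Theorems

**Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). Suppose that $X$ has independent coordinates, and that $X^{(j)}$ replaces $X_j$ by an independent copy. For square-integrable $F(X)$,

$$\operatorname{Var}F(X)\le\tfrac12\sum_jE\big(F(X)-F(X^{(j)})\big)^2.$$

**Matrix Chernoff bound** (Tropp, 2012). Let $\Gamma$ be a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $b$, and let $E\Gamma$ be the identity. Then $P(\lambda_{\min}(\Gamma)\le1/2)\le re^{-1/(8b)}$.

**Interpolation inequality** (Adams and Fournier, 2003, Theorem 5.2). For $F\in H^s(-1,1)$,

$$\|F'\|_{L^2}\le C\|F\|_{L^2}^{1-1/s}\|F\|_{H^s}^{1/s}.$$
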